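# FROM DATA IMBALANCE TO DATA DEPENDENCE: A COMPLEXITY PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Token frequencies affect both the scales of an output head's Hessian blocks and the anisotropy inside them, and Adam and Muon each counter part of this effect. We ask which difficulties remain when the optimizer can be chosen freely. The answer is a third property, *block-shape heterogeneity*. On block quadratics, we prove that preconditioned Chebyshev iteration is essentially optimal among all algorithms that make $T$ passes over the data and whose memory is a $\mathrm{poly}(T)$ factor too small to hold the blocks. The algorithms may use any loss, any update rule and unlimited computation.

Under cross-entropy (CE), this difficulty comes from the dependence between inputs and outputs. Let $\log\Lambda$ bound the range of the fitted model's pointwise mutual information. For all input frequencies, output frequencies and embeddings, $O(\sqrt\Lambda\log(C\Lambda/\epsilon))$ passes train a head with $C$ classes to excess loss $\epsilon$. At inverse-polynomial accuracy and small memory, a matching lower bound holds on perfectly balanced data. Over a range of sizes that includes vocabularies larger than the width $d$, training in polylogarithmically many passes takes memory $\widetilde\Theta(\Lambda d^2)$.

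## 1 INTRODUCTION

Heavy-tailed token frequencies are a leading explanation for the advantage of Adam and Muon over gradient descent (GD) (Kunstner et al., 2024; Kim et al., 2026; Benhaim et al., 2026). Anonymous (2026) traces this effect to two properties of the blockwise Hessian, *block-scale heterogeneity* and *within-block anisotropy*. For quadratics with Hessian $S\otimes H$, that paper's one-step bounds show that Adam cancels the first and suggest that Muon can soften either. Its treatment of CE rests on a block-diagonal approximation and experiments.

This account leaves a basic question open: *can a sufficiently good optimizer cancel all of the curvature that the data creates, and if not, what remains?* Analyses of individual optimizers cannot answer it. The classical lower bounds for first-order methods also fall short. They hide directions of feature space from the optimizer, whereas a head with at least $d$ rows probes every direction in one gradient evaluation.

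We answer the question in a model that limits only how much information an optimizer carries through a pass over the data. The paper makes three contributions.

- **An irreducible Hessian property.** On block quadratics, the optimal rate is determined by the disagreement $\chi$ between the shapes of the blocks (Theorem 1). The lower bound needs no span or oracle assumption.
- **Imbalance can be removed under exact CE.** We give a global rate that is independent of both marginals and of the embedding (Theorem 2). It requires neither a block-diagonal approximation nor a well-specified model.
- **Dependence cannot be removed.** We prove a trade-off between passes and memory on balanced data (Theorem 3). It matches our upper bounds at both ends (Corollary 4).

Appendix A reviews earlier work and the origins of our techniques.

## 2 A SOFTMAX HEAD AND A GENERAL MODEL OF OPTIMIZERS

**Data and Loss.** There are $N$ inputs and $C$ classes, with positive marginals $\pi_x,\pi_y$ and conditionals $\pi(j\mid i)$. Input $i$ has a frozen feature $w_i\in\mathbb R^d$, which may come from any network. We assume that $H=\sum_i\pi_x(i)w_iw_i^\top$ is positive definite. We also assume that the head has a bias, meaning that some vector $u_0$ satisfies $u_0^\top w_i=1$ for all $i$. For $V\in\mathbb R^{C\times d}$ with rows $v_j^\top$, the loss is

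$$\mathcal L(V)=-\sum_{i,j}\pi_x(i)\,\pi(j\mid i)\log[\mathrm{softmax}(Vw_i)]_j .$$

We assume that a minimizer $V^\star$ exists and write $p^\star(j\mid i)$ for its predictions. An *$\epsilon$-minimizer* is a head with $\mathcal L(V)\le\mathcal L(V^\star)+\epsilon$.

**Dependence.** An instance has *dependence at most $\Lambda$* if

$$a\le\frac{p^\star(j\mid i)}{\pi_y(j)}\le b\quad\text{for all }i,j,\qquad b/a=\Lambda. \tag{1}$$

Necessarily $a\le1\le b\le\Lambda$. Because of the bias, the fitted model has output marginal $\pi_y$, so the logarithm of the ratio in (1) is its pointwise mutual information. Every pair of marginals is compatible with $\Lambda=1$, and uniform marginals are compatible with arbitrarily large $\Lambda$.

**Optimizers.** A dataset is a list of records in a fixed order. For CE, record $i$ is $(w_i,\pi_x(i),\pi(\cdot\mid i))$. A *$(B,T)$-optimizer* reads the list $T$ times while maintaining a state of $B$ bits. After each record, the new state is an arbitrary measurable function of:

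- the old state, the record and its position;
- the final states of all earlier passes;
- a random seed and the side information, which for CE is $(\pi_y,H,a,b)$.

The output is a function of the $T$ final states, the seed and the side information. In practice, $\pi_y$ and $H$ come from one preliminary pass.

Accumulating a full-batch gradient with $p$ bits per entry takes $B=Cdp$. The whole gradient history is then available for free. The model therefore contains finite-precision GD, Adam, Muon, Shampoo, SOAP and quasi-Newton methods, with any schedule. It also allows reweighting, logit adjustment and a change of loss at every step.

## 3 OPTIMAL RATES ON QUADRATICS WITH A BLOCK HESSIAN

We begin with least squares. A record $(j,u,y)$ contributes $\frac12(v_j^\top u-y)^2$, so the excess loss has the form

$$f(V)=\tfrac12\sum_{j=1}^C(v_j-v_j^\star)^\top H_j(v_j-v_j^\star),\qquad H_j\succ0 .$$

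The *block-shape heterogeneity* is the least $\chi$ for which some $S=\mathrm{diag}(s_1,\dots,s_C)\succ0$ and $H\succ0$ satisfy

$$s_jH\preceq H_j\preceq\chi\,s_jH\quad\text{for all }j. \tag{2}$$

Here $S$ absorbs the block scales and $H$ absorbs the shared anisotropy. The quadratic model of Anonymous (2026) is the case $\chi=1$. The side information in this section is an optimal pair $(S,H)$. Throughout, $c>0$ denotes a sufficiently small absolute constant.

**Theorem 1** (Optimal rate for block quadratics)**.** *Let $C\ge2$, $\chi>1$ and $\rho=(\sqrt\chi-1)/(\sqrt\chi+1)$. Consider instances with heterogeneity at most $\chi$.*

*(a) Chebyshev iteration preconditioned by $S\otimes H$ attains $f(V_T)\le4\rho^{2T}f(0)$ with $T$ gradients.*

*(b) Suppose $1\le T\le cd$ and $B\le c\,Cd^2/T^5$. For every $(B,T)$-optimizer there is an instance on which its output satisfies*

$$f(\widehat V)\ge\tfrac12\rho^{2T+2}f(0)$$

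*with probability at least $7/8$. In this instance $S=I$, and $H$ is diagonal with condition number at most $2$.*

Part (a) is classical, and so is part (b) for methods that see only gradients of $f$. The new content is that arbitrary access to the records does not help. The memory threshold is optimal up to the factor $T^5$ and the word length, since $O(Cd^2)$ numbers hold all the normal equations.

The proof hides a chain $x_k=A_kx_{k-1}$ of random rotations in each block. A rotation about which few bits are known is close, in Wasserstein distance, to a fresh random rotation. Because rotations are isometries, these small discrepancies add along the chain without being amplified. Each pass therefore uncovers at most one link. Appendix B gives the details.

## 4 EXTENSION TO CROSS-ENTROPY: IMBALANCE VERSUS DEPENDENCE

### 4.1 Removing Input and Output Imbalance

Write $D_y=\mathrm{diag}(\pi_y)$. At $V^\star$, condition (1) places the CE Hessian within a factor $\Lambda$ of $D_y\otimes H$, once common shifts of the rows are removed. This alone gives no global rate. Along a trajectory, a rare class can be overpredicted on a rare input at almost no cost in loss, and the relative curvature can then reach order $1/\pi_y(j)$.

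We avoid this by changing the softmax outside the range that the optimum uses. Let $\psi$ be the twice continuously differentiable function that equals $e^t$ on $[\log a,\log b]$ and is quadratic on either side. Then $a\le\psi''\le b$. Define

$$\Phi(z)=\min_{t\in\mathbb R}\Big\{t+\sum_j\pi_y(j)\,\psi\big(z_j-\log\pi_y(j)-t\big)\Big\},$$

$$\widetilde{\mathcal L}(V)=\sum_i\pi_x(i)\big[\Phi(Vw_i)-\pi(\cdot\mid i)^\top Vw_i\big].$$

Start from a head $V_0=Y_0$ that predicts $\pi_y$ on every input, and iterate

$$V_{t+1}=Y_t-\tfrac1b\,D_y^{-1}\nabla\widetilde{\mathcal L}(Y_t)H^{-1},\qquad Y_{t+1}=V_{t+1}+\tfrac{\sqrt\Lambda-1}{\sqrt\Lambda+1}(V_{t+1}-V_t). \tag{3}$$

The left factor removes the block scales, and the right factor removes the shared anisotropy. Below, a *word* is a floating-point number with $O(\log(NCd\Lambda/\epsilon))$ significant bits.

**Theorem 2** (Frequency-free training)**.** *Let $0<\epsilon\le1/2$. On every instance with dependence at most $\Lambda$, an $\epsilon$-minimizer of the original loss $\mathcal L$ can be found*

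*(a) deterministically, with $O(Cd)$ words and $O(\sqrt\Lambda\log(C\Lambda/\epsilon))$ passes;*

*(b) with probability at least $3/4$, with $O(Cd+\Lambda d^2)$ words and $O(\log(C\Lambda/\epsilon))$ passes.*

Part (a) runs (3) and then resets the rows of extremely rare classes. Part (b) replaces acceleration by variance reduction on a stored sample of features. In both cases the output is an ordinary linear softmax head. Appendix C contains the proof.

### 4.2 The Cost of Dependence on Balanced Data

Call an instance *balanced* if both marginals are uniform and $H=I$. Such an instance has no frequency imbalance and no anisotropy in its embedding. Put $T_\star=\sqrt\Lambda\log(1/\epsilon)$.

**Theorem 3** (Pass–memory trade-off)**.** *There is an absolute constant $c_0$ with the following property. Let $C\ge4$ be a power of two, $\Lambda\ge12$, $\epsilon\le(Cd\Lambda)^{-c_0}$ and $1\le T\le c\min\{T_\star,d\}$. Suppose a $(B,T)$-optimizer finds an $\epsilon$-minimizer with probability at least $1/2$ on every balanced instance with $N\le2d^2$ and dependence at most $\Lambda$. Then*

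$$B\ \ge\ c\,\frac{d^2}{T^5}\,\min\Big\{C,\ d,\ \Lambda,\ \Big(\frac{T_\star}{T}\Big)^2\Big\}. \tag{4}$$

Appendix D proves this by realizing the blocks of Theorem 1 inside the exact CE Hessian. Combining the two theorems gives the following, where tildes hide factors polylogarithmic in $Cd\Lambda$.

**Corollary 4** (Complexity of head training)**.** *Take $C,\Lambda,\epsilon$ as in Theorem 3. Let $N$, $1/\epsilon$ and $\log(1/\min_i\pi_x(i))$ be bounded by a sufficiently large fixed polynomial in $Cd\Lambda$. The following hold in the worst case over instances with dependence at most $\Lambda$, and also over the balanced ones alone.*

1. *If $B$ suffices for Theorem 2(a) and $B<cd^2/T_\star^5$, the optimal number of passes is $\Theta(\sqrt\Lambda\log(1/\epsilon))$.*
2. *If $\Lambda\le\min\{C,d\}$ and $C\le\Lambda d$, the memory needed for training in polylogarithmically many passes is $\widetilde\Theta(\Lambda d^2)$ bits.*
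3. *If $C=\Theta(d)$, every optimizer with $B=\widetilde O(Cd)$ needs $\widetilde\Omega(\min\{\Lambda^{1/7},d^{1/5}\})$ passes.*

*Proof.* The upper bounds are Theorem 2. In the first case $T_\star\le d$, and $T\le cT_\star$ would contradict (4), whose minimum is at least $1$. In the second case the minimum in (4) is $\widetilde\Omega(\Lambda)$. In the third, either $T>c\min\{T_\star,d\}$ or (4) gives $T^5=\widetilde\Omega(\min\{d,\Lambda/T^2\})$. ∎

In the first two regimes, arbitrarily imbalanced data is thus no harder than balanced data with the same dependence. The third applies to every combination of Adam-type normalization and Muon-type orthogonalization. It also separates the two losses, since under mean-squared error one gradient and the matrix $H$ determine the optimal head.

## 5 DISCUSSION AND CONCLUSION

Block scales and shared anisotropy explain why particular optimizers differ, but both can be removed. Differences in block shape cannot be removed without enough memory to represent them. Under CE, these differences arise because different classes weight the inputs differently. Frequencies can therefore limit the best optimizer only through the dependence that they permit.

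The results have several limits. The features are frozen, and we count passes in a fixed order, which does not cover random reshuffling. The CE lower bound concerns inverse-polynomial accuracy. The parameter $\Lambda$ is a worst-case ratio and may be very large for text. For intermediate memory, including the third regime of Corollary 4, we prove that the cost is polynomial but do not determine its exponent.

## A RELATED WORK

**Imbalance and Hessian structure.** Kunstner et al. (2024) attribute Adam's advantage to class imbalance, and Zhang et al. (2024) attribute it to heterogeneous Hessian blocks. Anonymous (2026) links these views and writes the CE blocks in terms of the distribution of inputs given the class, which motivated our definition of $\Lambda$. Scaling laws for particular optimizers are known for one-hot bigram models (Benhaim et al., 2026) and associative memories (Li et al., 2026; Kim et al., 2026). Ma et al. (2026) prove condition-free rates for Muon on two structured problems. Dewulf et al. (2026) and Zhang & Lin (2026) study row normalization combined with orthogonalization. Our upper bounds allow arbitrary features and frequencies, and our lower bounds apply to all of these methods in full-batch form.

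**Lower bounds.** The $\sqrt\kappa$ barrier at condition number $\kappa$ is classical for gradient oracles (Nemirovski & Yudin, 1983; Nesterov, 2004). Closest to Theorem 1, Arjevani & Shamir (2015) prove it for distributed quadratics under a structural restriction on the vectors that machines compute. Without that restriction, they treat a single round. Dagan et al. (2019) and Sharan et al. (2019) prove memory lower bounds for one pass, and Marsden et al. (2022) do so for nonsmooth problems with a gradient oracle. We know of no earlier proof of the Chebyshev rate for unrestricted multi-pass algorithms with nearly quadratic memory.

**Techniques.** Our hard instance combines Nesterov's tridiagonal chain with pointer chasing (Nisan & Wigderson, 1993). Encoding a product of isometries in a linear system appears in Harrow et al. (2009). Kronecker preconditioning of softmax models goes back to Böhning (1992); see also Agarwal et al. (2014) and Martens & Grosse (2015). The function $\Phi$ has the form of an optimized certainty equivalent (Ben-Tal & Teboulle, 2007), and quadratic extension of a link function is a standard device.

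## B THE LOWER BOUND FOR QUADRATICS

### B.1 Chains of Rotations

Fix integers $G,T\ge1$ and $n\ge64$, and put $\ell=T+1$. Fix $\chi>1$, let $\rho$ be as in Theorem 1, and set

$$\theta=\frac{2\rho}{1+\rho^2}=\frac{\chi-1}{\chi+1}.$$

For $d'\ge(\ell+1)n$, write $v\in\mathbb R^{d'}$ as $(v^0,\dots,v^\ell,v^{\rm pad})$ with $v^k\in\mathbb R^n$.

Draw independent Haar matrices $A_{g,k}\in SO(n)$ for $1\le g\le G$ and $1\le k\le\ell$, and let $\mathbf A_k=(A_{g,k})_g$. Set $x_{g,0}=e_1$ and $x_{g,k}=A_{g,k}x_{g,k-1}$. Define symmetric matrices $H_g^\pm$ by

$$v^\top H_g^\pm v=(1-\rho^2)\|v^0\|^2+\sum_{k=1}^{\ell}\|v^k\mp\rho A_{g,k}v^{k-1}\|^2+\|v^{\rm pad}\|^2. \tag{5}$$

Then $H_g^\pm=D\mp\rho O_g$. The matrix $D$ is diagonal, with entries $1+\rho^2$ on blocks $1,\dots,\ell-1$ and entries $1$ elsewhere. The matrix $O_g$ has $A_{g,k}$ in position $(k,k-1)$ and its transpose in position $(k-1,k)$.

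Write $\|v\|_g^2=v^\top H_g^+v$, and let $v_g^\star$ have blocks $\rho^kx_{g,k}$ and zero padding. Then

$$H_g^+v_g^\star=(1-\rho^2)e_1,\qquad\|v_g^\star\|_g^2=1-\rho^2,\qquad\|v\|_g^2\ge(1-\rho^2)\|v^\ell\|^2. \tag{6}$$

The first two identities follow by direct multiplication. For the inequality, regroup (5) as

$$\|v\|_g^2=(1-\rho^2)\|v^\ell\|^2+\sum_k\|v^{k-1}-\rho A_{g,k}^\top v^k\|^2+\|v^{\rm pad}\|^2.$$

We also need a second decomposition. Let $\beta^2=\rho/\theta=(1+\rho^2)/2$. For each $k\le\ell$ and $i\le n$, take the vector with $u^{k-1}=\beta e_i$, $u^k=\mp\beta A_{g,k}e_i$ and zeros elsewhere. Add the coordinate vectors of blocks $0$ and $\ell$, scaled by $\gamma=\sqrt{(1-\rho^2)/2}$, and the coordinate vectors of the padding. The resulting list $\mathcal U_g^\pm$ has $d'+n$ members, and

$$\sum_{u\in\mathcal U_g^\pm}uu^\top=D\mp(\rho/\theta)O_g. \tag{7}$$

### B.2 One Link per Pass

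Let $W_2$ be the quadratic Wasserstein distance, taken in the Euclidean or Frobenius norm. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^n$. We use Talagrand's inequality on $SO(n)$: every law $\mu$ satisfies

$$W_2^2(\mu,\mathrm{Haar})\le\frac{8}{n-2}\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar}). \tag{8}$$

This follows from the logarithmic Sobolev inequality on $SO(n)$, which has constant $4/(n-2)$ (Meckes, 2019, Chapter 5), and the theorem of Otto & Villani (2000).

**Lemma 5** (Transport through one link)**.** *Let $\mu$ be a law on $SO(n)$ and $\nu$ a law on the sphere. For $A\sim\mu$, put $h(x)=W_2(\mathrm{law}(Ax),\sigma)$. Then*

$$\|h\|_{L^2(\nu)}\le W_2(\nu,\sigma)+\frac3n\sqrt{\mathrm{KL}(\mu\,\|\,\mathrm{Haar})}.$$

*Proof.* Since $\|Ax-Ax'\|=\|x-x'\|$, the function $h$ is $1$-Lipschitz. Hence $\|h\|_{L^2(\nu)}\le W_2(\nu,\sigma)+\|h\|_{L^2(\sigma)}$. Couple $A$ optimally with a Haar matrix $A'$. For each unit vector $x$, the vector $A'x$ has law $\sigma$, so

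$$\|h\|_{L^2(\sigma)}^2\le\int\mathbb E\|(A-A')x\|^2\,d\sigma(x)=\frac1nW_2^2(\mu,\mathrm{Haar}).$$

Apply (8) and $8/(n(n-2))\le9/n^2$. ∎

Call a random dataset *layered* if it consists of consecutive segments of fixed lengths, numbered $\ell,\ell-1,\dots,1$, where segment $k$ is a function of $\mathbf A_k$. Its side information must be deterministic.

**Proposition 6** (The last link stays hidden)**.** *Suppose a $(B,T)$-optimizer with $B\le Gn^2/(576T^3)$ reads a layered dataset and outputs $\hat v_1,\dots,\hat v_G$. With probability at least $7/8$,*

$$\sum_g\|\hat v_g-v_g^\star\|_g^2\ge\tfrac12\rho^{2T+2}\sum_g\|v_g^\star\|_g^2 .$$

*Proof.* Condition on the seed. Let $m_{t,k}$ be the state at the end of segment $k$ in pass $t$, and call it a message of segment $k$. It is a function of $\mathbf A_k$ and the earlier messages. For $k\le\ell$, let $Z_k$ consist of $\mathbf A_1,\dots,\mathbf A_{k-1}$ and all messages that precede $m_{k,k}$. In particular, $Z_\ell$ contains all messages of the $T$ passes, so it determines the output.

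We record three facts, valid for $1\le k\le T$.

*(i) Given $Z_k$, the tuples $\mathbf A_k,\dots,\mathbf A_\ell$ are independent.* Once the earlier messages are fixed, prescribing the next one constrains only one tuple. Prescribing an initial sequence of messages is therefore a product event, and conditioning on it preserves independence.

*(ii) The law of $\mathbf A_{k+1}$ given $Z_{k+1}$ equals its law given $Z_k$.* The messages added between $Z_k$ and $Z_{k+1}$ come from segments $k,\dots,1$ in pass $k$ and segments $\ell,\dots,k+2$ in pass $k+1$. None comes from segment $k+1$. So $Z_{k+1}$ contains $Z_k$ and is a function of $Z_k$ and $(\mathbf A_i)_{i\ne k+1}$. Now use (i).

*(iii) $\sum_gI(A_{g,k+1};Z_k)\le kB$.* The matrices are independent, so

$$\sum_gI(A_{g,k+1};Z_k)\le I(\mathbf A_{k+1};Z_k)\le I\big(\mathbf A_{k+1};Z_k\mid(\mathbf A_i)_{i\neq k+1}\big).$$

Given the other tuples, $Z_k$ is determined by its $k$ messages from segment $k+1$, each of $B$ bits.

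Now define

$$\alpha_k^2=\frac1G\sum_g\mathbb E\,W_2^2\big(\mathrm{law}(x_{g,k}\mid Z_k),\sigma\big).$$

Since $Z_1$ is independent of $\mathbf A_1$, we have $\alpha_1=0$. Given $Z_k$, let $\mu$ and $\nu$ be the laws of $A_{g,k+1}$ and $x_{g,k}$, and let $h$ be as in Lemma 5. The vector $x_{g,k}$ is determined by $Z_{k+1}$. By (ii), the distance from $\mathrm{law}(x_{g,k+1}\mid Z_{k+1})$ to $\sigma$ is therefore $h(x_{g,k})$.

Apply Lemma 5 conditionally on $Z_k$, and then Minkowski's inequality over $Z_k$ and $g$. The expected divergence of $\mu$ from Haar measure is $I(A_{g,k+1};Z_k)$, so (iii) gives

$$\alpha_{k+1}\le\alpha_k+\frac3n\sqrt{\frac{kB}{G}}.$$

Summing over $k$ yields $\alpha_\ell\le3T^{3/2}\sqrt{B/G}/n\le1/8$.

Let $\hat u_g$ be a unit vector, determined by the output, of which $\hat v_g^\ell$ is a multiple. The map $x\mapsto\langle\hat u_g,x\rangle$ is $1$-Lipschitz and has mean square $1/n$ under $\sigma$. Thus $Q=\frac1G\sum_g\langle\hat u_g,x_{g,\ell}\rangle^2$ satisfies

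$$\mathbb EQ\le(n^{-1/2}+\alpha_\ell)^2\le1/16.$$

By Markov's inequality, $Q\le1/2$ with probability at least $7/8$. Finally, (6) gives

$$\frac{\sum_g\|\hat v_g-v_g^\star\|_g^2}{\sum_g\|v_g^\star\|_g^2}\ge\frac1G\sum_g\|\hat v_g^\ell-\rho^\ell x_{g,\ell}\|^2\ge\rho^{2\ell}(1-Q).\qquad∎$$

### B.3 Proof of Theorem 1

By (2), the preconditioned Hessian has spectrum in $[1,\chi]$. The degree-$T$ Chebyshev residual polynomial is bounded by $2\rho^T$ on this interval, which proves (a).

For (b), take $G=\lfloor C/2\rfloor$, $d'=d$ and $n=\lfloor d/(T+2)\rfloor$. Each $g$ contributes two rows.

- The first has loss $\frac12\|v-v_g^\star\|_g^2$. This is half of (5) with the upper sign and with $v^0-e_1$ in the first term.
- The second has loss $\frac12v^\top H_g^-v$.

If $C$ is odd, the remaining row has loss $\frac12v^\top Dv$. Each scalar square is a record that involves at most one $\mathbf A_k$, so the records can be arranged in segments. Records with no randomness go in segment $1$.

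It remains to identify an optimal pair in (2). Conjugating by a block-diagonal orthogonal matrix turns every $A_{g,k}$ into $I$, or every $A_{g,k}$ into $-I$, and fixes $D$. So the spectrum of $\rho D^{-1/2}O_gD^{-1/2}$ is deterministic and symmetric about zero. By (7), its largest element $\omega$ is at most $\theta$. Hence $S=I$ and $H=(1-\omega)D$ satisfy (2) with ratio

$$\chi'=\frac{1+\omega}{1-\omega}\le\chi.$$

Any pair with ratio $\chi''$ forces the extreme eigenvalues of $(H_g^-)^{-1}H_g^+$ to have ratio at most $\chi''^2$. That ratio equals $\chi'^2$, so our pair is optimal. It is also deterministic, so the dataset is layered.

For small $c$, the hypotheses give $n\ge64$ and $B\le Gn^2/(576T^3)$. Proposition 6 applies, and averaging over the rotations yields a single instance with the stated failure probability. ∎

## C THE UPPER BOUNDS FOR CROSS-ENTROPY

This appendix proves Theorem 2. Both $\mathcal L$ and $\widetilde{\mathcal L}$ are unchanged when a common vector is added to all rows. We therefore work on the subspace $\pi_y^\top V=0$, with norm

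$$\|U\|_\pi^2=\mathrm{tr}(U^\top D_yUH)=\sum_i\pi_x(i)\,\mathrm{Var}_{\pi_y}(Uw_i).$$

The gradient of $\widetilde{\mathcal L}$ in this norm is $D_y^{-1}\nabla\widetilde{\mathcal L}H^{-1}$.

**Curvature and minimizer.** The minimizing $t$ in the definition of $\Phi$ is unique and is a continuously differentiable function of $z$. Write $\xi_j=z_j-\log\pi_y(j)-t$. Then $t$ is characterized by $\sum_j\pi_y(j)\psi'(\xi_j)=1$, and implicit differentiation gives

$$\partial_j\Phi(z)=\pi_y(j)\psi'(\xi_j),\qquad h^\top\nabla^2\Phi(z)h=\min_{t'}\sum_j\pi_y(j)\psi''(\xi_j)(h_j-t')^2 .$$

The last expression lies between $a\,\mathrm{Var}_{\pi_y}(h)$ and $b\,\mathrm{Var}_{\pi_y}(h)$. So $\widetilde{\mathcal L}$ is $a$-strongly convex and $b$-smooth in $\|\cdot\|_\pi$ everywhere.

At $z=V^\star w_i$, take $t=\log\sum_je^{z_j}$. By (1), every $\xi_j$ lies in $[\log a,\log b]$, so $\pi_y(j)\psi'(\xi_j)=p^\star(j\mid i)$. These numbers sum to one, so this $t$ is the minimizer. Hence $\nabla\widetilde{\mathcal L}(V^\star)=\nabla\mathcal L(V^\star)=0$, and $V^\star$ minimizes $\widetilde{\mathcal L}$. Condition (1) also gives $\|V_0-V^\star\|_\pi\le\log\Lambda$.

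**From distance to excess loss.** Let $\delta=\epsilon/(4C\Lambda)$, and call class $j$ rare if $\pi_y(j)<\delta$. Let class $1$ be the most frequent class, which is not rare. Form $V^\circ$ from $V$ by replacing each rare row with $v_1+\log(\pi_y(j)/\pi_y(1))\,u_0$.

At $V^\star$, this changes each rare logit by at most $\log\Lambda$. It raises the log-partition function at input $i$ by at most

$$\sum_{j\text{ rare}}p^\star(1\mid i)\frac{\pi_y(j)}{\pi_y(1)}\le C\delta b.$$

So $\mathcal L((V^\star)^\circ)-\mathcal L(V^\star)\le C\delta(\log\Lambda+b)\le\epsilon/2$.

A logit change $h$ changes CE by at most $\mathrm{osc}(h)=\max_jh_j-\min_jh_j$. In $V^\circ-(V^\star)^\circ$, every rare row equals row $1$, so only the other classes contribute to the oscillation. Over those classes, the oscillation of any $h$ is at most $2\sqrt{\mathrm{Var}_{\pi_y}(h)/\delta}$. Therefore

$$\mathcal L(V^\circ)-\mathcal L(V^\star)\le\epsilon/2+2\delta^{-1/2}\|V-V^\star\|_\pi .$$

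It suffices to reach distance $\epsilon\sqrt\delta/4$ from $V^\star$.

**Part (a).** Iteration (3) is Nesterov's method in the norm $\|\cdot\|_\pi$. From any state, one step multiplies the potential

$$E_t=\widetilde{\mathcal L}(V_t)-\widetilde{\mathcal L}(V^\star)+\tfrac a2\big\|Y_t+\sqrt\Lambda(Y_t-V_t)-V^\star\big\|_\pi^2$$

by at most $1-\Lambda^{-1/2}$ (Nesterov, 2004). Thus

$$\|V_T-V^\star\|_\pi^2\le(1+\Lambda)(1-\Lambda^{-1/2})^T\log^2\Lambda,$$

which gives the stated number of passes. Each pass accumulates one $C\times d$ gradient.

**Part (b).** We use Theorem 1 of Xiao & Zhang (2014) in the following form. Suppose an $a$-strongly convex function is the expectation of convex $L$-smooth terms. One SVRG epoch with step $1/(10L)$ and $m\ge100L/a$ independently sampled terms multiplies the expected suboptimality by at most $0.85$.

Term $i$ of $\widetilde{\mathcal L}$ has smoothness $b\,\pi_x(i)\,w_i^\top H^{-1}w_i$. Sample it with probability $q_i=\pi_x(i)w_i^\top H^{-1}w_i/d$ and rescale it by $1/q_i$. This gives $L=bd$, so $m=\lceil100\Lambda d\rceil$ suffices. An epoch needs one full gradient and the features of the sampled records, because the labels cancel in SVRG's gradient differences.

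One pass collects both. Keep record $i$ a $\mathrm{Poisson}(2mq_i)$ number of times, and skip the epoch unless the total lies in $[m,4m]$. By Chebyshev's inequality, a skip has probability at most $0.02$. Given the total, the kept records in random order are independent samples from $q$. Each pass therefore contracts the expected suboptimality by $0.9$. Strong convexity and Markov's inequality finish the argument.

**Rounding.** Use the coordinates $D_y^{1/2}VH^{1/2}$, in which $\|\cdot\|_\pi$ is the Frobenius norm. By Bessel's inequality, every partial sum of the gradient has norm at most $\sqrt C+b+b\|V-V^\star\|_\pi$. While the iterates are polynomially bounded, $O(\log(NCd\Lambda/\eta))$ bits per entry therefore give the gradient to within $\eta$.

In (a), $\sqrt{E_t}$ is a $\mathrm{poly}(\Lambda)$-Lipschitz function of the state and contracts at each exact step. Rounding thus adds at most $\mathrm{poly}(\Lambda)\eta$ to the distance bound.

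In (b), also store each sampled $H^{-1/2}w_i$ with relative error $\eta$. The inner steps are nonexpansive, so the output of an epoch started at $V$ moves by at most $\mathrm{poly}(C,d,\Lambda)\,\eta\,(1+\|V-V^\star\|_\pi)$. By Markov's inequality, all iterates remain polynomially bounded with probability $0.99$.

In both cases it is enough to take $\eta$ inverse polynomial in $Cd\Lambda/\epsilon$. ∎

## D THE LOWER BOUND FOR CROSS-ENTROPY

This appendix proves Theorem 3.

**Parameters.** Set $\sqrt\chi=\max\{2,\,96T/\log(1/\epsilon)\}$. Since $\log(1/\rho)\le3/\sqrt\chi$ for $\chi\ge4$,

$$\tfrac12\rho^{2T+2}\ge\tfrac12\epsilon^{1/8}>\epsilon^{1/4}. \tag{9}$$

Let $G$ be the largest power of two not exceeding $\min\{C/4,\,d/4,\,\Lambda/(3\chi)\}$. Take $d'=d-2G$ and $n=\lfloor d'/(T+2)\rfloor$. For small $c$, the hypotheses give $G\ge1$ and $n\ge\max\{64,\,d/(12T)\}$. Draw the chains of Appendix B.1.

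**Inputs.** There are $2G$ topics $h=(g,\pm)$. For each topic and each $u\in\mathcal U_g^\pm$, create two inputs with features $(e_h,u)$ and $(e_h,-u)$ in $\mathbb R^{2G}\times\mathbb R^{d'}$. Give all inputs equal probability. Their number is $N\le8Gd\le2d^2$. The topic coordinates sum to one, which supplies the bias. By (7),

$$H=\mathrm{blockdiag}\Big(\frac1{2G}I,\ \frac{4G}ND\Big).$$

This matrix is deterministic and diagonal. A fixed rescaling of coordinates makes it the identity, and we omit this rescaling from the notation.

**Labels.** Divide the classes equally among the topics. Within each topic, give half of the classes the sign $\varsigma_j=1$ and half the sign $\varsigma_j=-1$. Define

$$p^0(j\mid i)=\frac{1-\theta+2G\theta\,\mathbf 1\{i\text{ and }j\text{ have the same topic}\}}{C}.$$

These are the predictions of a deterministic head $V^0$ that uses only the topic coordinates. Their ratios to $1/C$ vary by a factor $1+G(\chi-1)\le G\chi$, and $p^0\ge1/(C\Lambda)$.

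The labels equal $p^0$, except at the inputs $(e_h,\pm\gamma e_1)$ of the topics $h=(g,+)$. At those inputs we add $\pm\tau\varsigma_j/C$ to each class $j$ of topic $h$, where $\tau\in(0,1]$ is chosen below. The labels remain probability vectors and the output marginal is uniform. Each record involves at most one $\mathbf A_k$, so we can arrange the records in segments as before.

**The exact Hessian at $V^0$.** Write

$$\|U\|_0^2=\langle U,\nabla^2\mathcal L(V^0)U\rangle=\frac1N\sum_i\mathrm{Var}_{p^0(\cdot\mid i)}(Uw_i).$$

This is a norm modulo common shifts of the rows. For $v=(v_1,\dots,v_G)$, let $\iota(v)$ be the head whose row $j$ is $(0,\varsigma_jv_g)$ if $j$ has topic $(g,+)$, and zero otherwise.

The signs balance, so $\iota(v)w_i$ has mean zero under $p^0(\cdot\mid i)$. Row $j$ of $\nabla^2\mathcal L(V^0)\iota(v)$ is therefore $\frac1N\sum_ip^0(j\mid i)\,[\iota(v)w_i]_j\,w_i$. Its topic coordinates vanish by the symmetry $u\mapsto-u$. For $j$ of topic $(g,+)$, (7) shows that its other coordinates equal

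$$\frac{2\varsigma_j}{NC}\Big[2G(1-\theta)D+2G\theta\Big(D-\frac\rho\theta O_g\Big)\Big]v_g=\frac{4G\varsigma_j}{NC}H_g^+v_g .$$

The remaining rows vanish. So the range of $\iota$ is invariant under the Hessian, and

$$\|\iota(v)\|_0^2=\frac2N\sum_g\|v_g\|_g^2. \tag{10}$$

The gradient is $\nabla\mathcal L(V^0)=-\frac{2\tau\gamma}{NC}\,\iota(e_1,\dots,e_1)$. By (6) and $1-\rho^2=2\gamma^2$, the Newton step and its length are

$$\Delta=\lambda\,\iota(v^\star),\qquad\lambda=\frac{\tau}{4G\gamma},\qquad r:=\|\Delta\|_0=\frac{\tau}{2\sqrt{GN}}.$$

**Near-minimizers lie near the Newton step.** Put $\Gamma=2\sqrt{NC\Lambda}$. The lower bound on $p^0$ gives $\mathrm{osc}(Uw_i)\le\Gamma\|U\|_0$ for every $i$. Choose $\tau$ so that $27\Gamma r^3=\epsilon$. If $c_0$ is large enough, then

$$3\Gamma r\le\tfrac12,\qquad\tau\le\Gamma r\le1,\qquad\frac{6\epsilon}{r^2}=54\,\Gamma^{2/3}\epsilon^{1/3}\le\epsilon^{1/4}.$$

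On the ball $\|U\|_0\le3r$, the predictions of $V^0+U$ are within a factor $e^{\pm3\Gamma r}$ of $p^0$. The same holds for the Hessian, because $\mathrm{Var}_p(z)=\min_t\sum_jp_j(z_j-t)^2$. Let $F(U)=\mathcal L(V^0+U)-\mathcal L(V^0)+r^2/2$. On this ball, Taylor's theorem gives

$$\big|F(U)-\tfrac12\|U-\Delta\|_0^2\big|\le\tfrac12(3r)^2\cdot6\Gamma r=\epsilon .$$

In particular $F(\Delta)\le\epsilon$. The convex set $\{F\le2\epsilon\}$ thus contains $\Delta$ and the displacement from $V^0$ of every $\epsilon$-minimizer. Its points inside the ball satisfy

$$\|U-\Delta\|_0^2\le6\epsilon\le\epsilon^{1/4}r^2. \tag{11}$$

None of these points lies on the boundary of the ball. By convexity, the whole set lies inside the ball and satisfies (11).

It follows that a minimizer exists and that $p^\star/p^0\in[e^{-1/2},e^{1/2}]$. So (1) holds with deterministic bounds $a,b$, since $eG\chi\le\Lambda$. The instance is balanced, has dependence at most $\Lambda$, and is layered.

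**Conclusion.** Given the optimizer's output $\widehat V$, project $\widehat V-V^0$ orthogonally, in the Frobenius inner product, onto the range of $\iota$. Write the projection as $\lambda\,\iota(\hat v)$. This map does not depend on the rotations. It does not increase $\|\cdot\|_0$, because its range is invariant under the Hessian. If $\widehat V$ is an $\epsilon$-minimizer, then (9), (10) and (11) give

$$\sum_g\|\hat v_g-v_g^\star\|_g^2\le\epsilon^{1/4}\sum_g\|v_g^\star\|_g^2<\tfrac12\rho^{2T+2}\sum_g\|v_g^\star\|_g^2 .$$

By assumption, this event has probability at least $1/2$. Proposition 6 therefore forces $B>Gn^2/(576T^3)$. Substituting $n\ge d/(12T)$ and

$$G\ge\tfrac12\min\Big\{\frac C4,\ \frac d4,\ \frac\Lambda{12},\ \frac13\Big(\frac{T_\star}{96T}\Big)^2\Big\}$$

proves (4). ∎
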